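# Truthful Two-Obnoxious-Facility Location Games with Disjoint Preferences: When Do Indifferent Agents Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic strategyproof mechanisms that place two obnoxious facilities in $[0,1]$, at distance at least $d$, for $n$ agents with private locations and public optional preferences. For the social utility, the best approximation ratio in the worst case over preference profiles is 3, as for a single facility. We ask what the best ratio is for a *given* profile. We focus on disjoint profiles, in which $a$ agents are affected only by the first facility and the other $b\le a$ agents only by the second.

For $d=0$ the problem seems to split into two single-facility problems. Nevertheless, letting each group choose the voting rule of the other gives ratio $\frac{3(a+b)}{a+2b}$, which is 2 for equal groups and is optimal among mechanisms that use only the endpoints. For $d=0$ and $b\le a/6$, the optimal ratio over all deterministic strategyproof mechanisms is $\frac{3a+2b}{a+2b}$. A ratio below 3 remains possible whenever $d<1/3$ and $b>0$. For $d>1/2$, the optimal ratio is 3 at every disjoint profile. All optimality statements hold up to an additive $O(1/n)$.

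**Keywords:** Facility location game · Mechanism design · Strategyproof · Optional preferences · Minimum distance constraint · Hat guessing

## 1 Introduction

In an obnoxious facility location game, a planner places a facility from which every agent wants to be far away. Locations are private, so the planner uses a strategyproof mechanism. Following Procaccia and Tennenholtz [9], its quality is measured by the worst-case ratio between the optimal social utility and the social utility it obtains. For one facility on an interval, a majority vote between the endpoints has ratio 3 [3], and no deterministic strategyproof mechanism does better [4].

Han, Liu and Fang [5] introduced a two-facility version with a minimum distance $d$ between the facilities and with public optional preferences, meaning that the planner knows which facilities affect each agent. They bound the ratio in the worst case over preference profiles. That worst case includes the profile in which nobody is affected by the second facility, which is the single-facility game again. But the planner knows which profile she faces. We therefore ask:

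> Can the agents who are indifferent to a facility help to locate it? How does the answer depend on their number and on $d$?

For example, suppose that a bar bothers only the residents of a street and a landfill bothers only its shopkeepers, with $d=0$ and groups of equal size. If each group votes on its own facility, both votes may be tied and both ties may be broken the wrong way. The ratio is then 3.

A truthful vote on the bar cannot use how strongly the residents feel. It can, however, use how strongly the shopkeepers feel, and vice versa. This is the situation of two players who each see the colour of the other's hat, black or white, but not their own. If one guesses that the colours agree and the other that they differ, exactly one is right. We turn this observation into mechanisms, prove matching lower bounds in several regimes, and show that a large minimum distance removes the gain.

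### 1.1 Our Results

All mechanisms in this paper are deterministic. Let $a\ge b$ be the numbers of agents affected only by the first and only by the second facility. Let $c$ be the number affected by both. A preference profile is *disjoint* if $c=0$.

In Section 3, we consider disjoint profiles with $d=0$. Mechanism 1 uses only the endpoints and has ratio at most $\frac{3(a+b)}{a+2b}$. This is asymptotically optimal among strategyproof endpoint mechanisms, while group strategyproof endpoint mechanisms cannot asymptotically beat 3. For $b\le a/6$, Mechanism 2 has ratio at most $\frac{3a+2b}{a+2b}$, which is asymptotically optimal among all strategyproof mechanisms. Thus, for fixed $b/a\in(0,1/6]$ and large $n$, a best mechanism must use interior locations, although the social optimum is always attained at the endpoints.

In Section 4, we consider general $d$. For disjoint profiles with $b>0$, Mechanism 3 beats 3 whenever $d<1/3$. For $d>1/2$, every strategyproof mechanism has ratio at least $\frac{3n}{n+4}$ at every disjoint profile. For two large equal groups, separation therefore raises the best ratio from at most 2 to 3. Together with a simple bound for $c>0$, this identifies all proportions $a:b:c$ with limiting ratio 3 when $d<1/3$ or $d>1/2$ (Corollary 1).

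**Table 1.** Upper bounds (UB) and lower bounds (LB) for strategyproof mechanisms at a disjoint profile. Lower bounds omit an additive $O(1/n)$.

| Setting | UB | LB |
|---|---|---|
| $d=0$, endpoint mechanisms | $\frac{3(a+b)}{a+2b}$ (Theorem 2) | $\frac{3(a+b)}{a+2b}$ (Theorem 3) |
| $d=0$, $b\le a/6$ | $\frac{3a+2b}{a+2b}$ (Theorem 5) | $\frac{3a+2b}{a+2b}$ (Theorem 6) |
| $0\le d\le 1/3$ | $\frac{3(a+(1-d)b)}{a+2(1-2d)b}$ (Theorem 7) | $\frac{3a+2b}{a+2b}$ (Theorem 6) |
| $1/3<d\le 1/2$ | $3$ (Theorem 8) | $\frac{3a+2b}{a+2b}$ (Theorem 6) |
| $1/2<d\le 1$ | $3$ (Theorem 8) | $3$ (Theorem 9) |

### 1.2 Related Work

Cheng, Yu and Zhang [3] gave deterministic and randomized ratios of 3 and 3/2 for one obnoxious facility on an interval. Ibara and Nagamochi [6] and Feigenbaum and Sethuraman [4] characterized the deterministic strategyproof mechanisms. Our lower bounds use this characterization. They also build on the standard hard instances [4, 7], which split the agents between a possible location and the point of indifference.

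**Obnoxious Facilities with Optional Preferences.** Li, Plaxton and Sinha [8] treat public locations and private preferences. Kanellopoulos and Voudouris [7] treat private locations, public preferences and candidate sites. Their tight deterministic ratios are $\sqrt3$ when everyone is affected by both facilities and 3 in general.

**Obnoxious Facilities with Distance Constraints.** Xu et al. [11] study a minimum distance when everyone is affected by both facilities. With optional preferences, Han et al. [5] prove deterministic upper bounds of 4 for $d=0$ and 8 in general, and a lower bound of 2. The worst-case value in their model is 3. The lower bound follows from [4], and the upper bound follows by voting between opposite endpoints, essentially as in [7]. We do not count this fact as a contribution.

**Hat Guessing and Derandomization.** Using hat puzzles in place of random bits in truthful mechanisms is due to Aggarwal et al. [1], for digital-goods auctions. Ben-Zwi, Newman and Wolfovitz [2] developed the method further. Walsh [10] replaces random bits by a modular arithmetic game among the agents.

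The closest works are [5] and [7], whose guarantees for optional preferences are worst-case over profiles. To our knowledge, no deterministic guarantee below 3 in the limit of large groups was known for any disjoint profile.

## 2 Preliminaries

We use the model of [5], rescaled from $[0,1]$ to $[-1,1]$. Rescaling does not change any ratio. Agent $i\in N=\{1,\dots,n\}$ has a private location $x_i\in[-1,1]$ and is publicly known to be affected by $F_1$, by $F_2$, or by both. An outcome is a pair $(y_1,y_2)\in[-1,1]^2$ with
$$|y_1-y_2|\ge 2d,\qquad d\in[0,1].$$
An agent's utility is the sum of her distances to the facilities that affect her. The social utility $SU$ is the sum of all utilities, and $OPT$ is its maximum over outcomes.

Let $A$, $B$ and $C$ be the sets of agents affected only by $F_1$, only by $F_2$, and by both. Their sizes are $a$, $b$ and $c$, and we name the facilities so that $a\ge b$. **Except in Theorem 8 and Corollary 1, we assume $c=0$**, so that $n=a+b$.

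For a fixed preference profile and a fixed $d$, a mechanism maps reported locations to an outcome. It is *strategyproof* if no agent can ever gain by misreporting. It is *group strategyproof* if no joint misreport makes every member of a coalition strictly better off. Its *approximation ratio* is the supremum of $OPT/SU$ over location profiles. An *endpoint mechanism* always has $y_1,y_2\in\{-1,1\}$.

Write
$$U_A(y)=\sum_{i\in A}|x_i-y|,\qquad U_B(y)=\sum_{i\in B}|x_i-y|,\qquad X=\sum_{i\in A}x_i .$$
Then $SU=U_A(y_1)+U_B(y_2)$ and $U_A(\mp1)=a\pm X$. By convexity, $U_A(y)\le a-yX$ on $[-1,1]$. Let $P_A$ and $P_B$ be the numbers of agents with $x_i>0$ in $A$ and in $B$.

We use one result from the literature.

**Lemma 1** ([4, Theorem 4]; see also [6]). *Let $g$ be a deterministic strategyproof mechanism for one obnoxious facility in $[-1,1]$ and a fixed set of agents. Either $g$ is constant, or its range consists of two points $\alpha<\beta$. In the second case let $t=(\alpha+\beta)/2$. If $g(\mathbf x)=\beta$ and $\operatorname{sgn}(x_i'-t)\le\operatorname{sgn}(x_i-t)$ for all $i$, then $g(\mathbf x')=\beta$.*

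We call $t$ the *midpoint* of $g$. The output depends only on the signs of the numbers $x_i-t$. It is $\beta$ if all agents are below $t$, and $\alpha$ if all are above.

Fixing the reports of $B$ in a strategyproof mechanism makes $y_1$ a strategyproof single-facility mechanism for $A$. We call it the *rule of $A$* at those reports, and define the rule of $B$ in the same way.

## 3 Special setting

In this section $d=0$. We first determine the best ratio of endpoint mechanisms for all $a\ge b$. We then determine the best ratio of unrestricted mechanisms for $b\le a/6$.

### 3.1 Endpoint mechanisms

The first mechanism has parameters $w\in(0,1]$ and $T\ge a/2$. Here we need only $w=1$; smaller values are used in Section 4. Put $b'=wb$ and
$$Y=\sum_{i\in B}\max\{-w,\min\{x_i,w\}\},\qquad \xi=\min\{|X|,a/2\},\qquad \eta=\min\{|Y|,b'/2\}.$$
For $w=1$ we have $Y=\sum_{i\in B}x_i$ and $OPT=n+|X|+|Y|$.

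**Mechanism 1.** Let $\ell_A=\min\{a/2,\,T-\eta\}$ and $\ell_B=\min\{b'/2,\,T-\xi\}$. Set the quotas
$$q_A=\begin{cases}a-\ell_A,&Y\ge0,\\ \ell_A,&Y<0,\end{cases}\qquad\qquad q_B=\begin{cases}\ell_B,&X\ge0,\\ b'-\ell_B,&X<0.\end{cases}$$
Output $y_1=-1$ if $P_A>q_A$, and $y_1=1$ otherwise. Output $y_2=-w$ if $wP_B>q_B$, and $y_2=w$ otherwise.

**Theorem 1.** *Mechanism 1 is strategyproof.*

*Proof.* An agent of $A$ cares only about $y_1$ and cannot change $q_A$. She strictly prefers $-1$ exactly when $x_i>0$, and being counted in $P_A$ can only move $F_1$ to $-1$. Truthful reporting is therefore optimal. The same argument applies to $B$. ∎

When speaking of the signs of $X$ and $Y$, we count zero as positive. We say that $F_1$ is *misplaced* if $y_1$ has the sign of $X$, and that $F_2$ is *misplaced* if $y_2$ has the sign of $Y$. Put $s_j=-1$ if $F_j$ is misplaced and $s_j=1$ otherwise.

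**Lemma 2.** *Mechanism 1 has the following properties.*

1. *If both facilities are misplaced, then $|X|+|Y|\le T$.*
2. *If $F_1$ is misplaced and $|X|>a/2$, then the signs of $X$ and $Y$ agree and $|X|\le a-T+\eta$.*
3. *If $F_2$ is misplaced and $|Y|>b'/2$, then $|Y|\le b'-T+\xi$.*

*Proof.* If $y_1=1$, then $X\le P_A\le q_A$. If $y_1=-1$, then $-X\le a-P_A<a-q_A$. Likewise, $y_2=w$ gives $Y\le q_B$, and $y_2=-w$ gives $-Y<b'-q_B$. Substituting the quotas yields these bounds.

| Signs of $X,Y$ | If $F_1$ is misplaced | If $F_2$ is misplaced |
|---|---|---|
| differ | $\lvert X\rvert\le\ell_A$ | $\lvert Y\rvert\le b'-\ell_B$ |
| agree | $\lvert X\rvert\le a-\ell_A$ | $\lvert Y\rvert\le\ell_B$ |

Parts 2 and 3 now follow from the definitions of $\ell_A$ and $\ell_B$.

For part 1, suppose that the signs differ; the other case is symmetric. Then $|X|\le T-\eta$. If $|Y|>b'/2$, then $\xi\le|X|\le T-b'/2$. This gives $\ell_B=b'/2$ and hence $|Y|\le b'/2$, a contradiction. So $\eta=|Y|$, and the claim follows. ∎

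**Theorem 2.** *Let $d=0$ and $\rho=\frac{3(a+b)}{a+2b}$. With $w=1$ and $T=\frac a2+\frac{b}{2(\rho+1)}$, Mechanism 1 has approximation ratio at most $\rho$.*

*Proof.* From $\rho(a+2b)=3n$ we get $(\rho-1)n=(\rho+1)T$. Since $SU=n+s_1|X|+s_2|Y|$, the difference $\rho\,SU-OPT$ equals
$$\Delta=(\rho+1)T+(\rho s_1-1)|X|+(\rho s_2-1)|Y|. \tag{1}$$
We show that $\Delta\ge0$.

Case 1. Neither facility is misplaced. All terms of (1) are nonnegative.

Case 2. Both are misplaced. Then $\Delta=(\rho+1)(T-|X|-|Y|)\ge0$ by Lemma 2.

Case 3. Only $F_1$ is misplaced. Then $\Delta=(\rho+1)(T-|X|)+(\rho-1)|Y|$, which is nonnegative if $|X|\le a/2$. Otherwise, Lemma 2 and $|Y|\ge\eta$ give
$$\Delta\ge(\rho+1)(2T-a)-2\eta. \tag{2}$$
The right-hand side is $b-2\eta\ge0$.

Case 4. Only $F_2$ is misplaced. Similarly, $\Delta\ge0$ if $|Y|\le b'/2$. Otherwise,
$$\Delta\ge(\rho+1)(2T-b')-2\xi. \tag{3}$$
The right-hand side is at least $(\rho+1)(a-b)+b-a=\rho(a-b)\ge0$. ∎

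**Theorem 3.** *Let $d=0$. Every strategyproof endpoint mechanism has approximation ratio at least $\frac{3(a+b)-2}{a+2b+2}$. Every group strategyproof endpoint mechanism has approximation ratio at least $\frac{3n-2}{n+2}$.*

The proofs of all lower bounds are in the appendix.

### 3.2 Unrestricted mechanisms

Assume $b\le a/6$, and let $Y=\sum_{i\in B}x_i$. We now let the reports of $B$ move the midpoint of the rule of $A$ as well as its quota. Put
$$\rho=\frac{3a+2b}{a+2b},\qquad \tau=\frac{\rho-1}{\rho+1}=\frac{a}{2n}\le\frac12,\qquad \mu=\frac Xa .$$
For $u\in[0,1/6]$, put
$$\delta(u)=\frac{(1-\tau)u}{1-2u},\qquad q(u)=\frac12-\delta(u).$$
Define two locations from the reports of $A$:

- $R(u)=1$ if at most $q(u)a$ agents of $A$ lie above $2u$, and $R(u)=-1+4u$ otherwise.
- $\bar R(u)=-1$ if at most $q(u)a$ agents of $A$ lie below $-2u$, and $\bar R(u)=1-4u$ otherwise.

The *error* of placing $F_1$ at $y$ is
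$$e(y)=\frac{|X|+\rho\,(a-U_A(y))}{(\rho+1)a}=\frac{1-\tau}{2}|\mu|+\frac{1+\tau}{2}\Big(1-\frac{U_A(y)}{a}\Big).$$
It also depends only on the reports of $A$.

**Mechanism 2.** Output $y_1=R(Y/a)$ if $Y\ge0$, and $y_1=\bar R(-Y/a)$ if $Y<0$. Output $y_2=-1$ if some $u\in[0,P_B/a]$ satisfies $e(R(u))+u>1/2$, and $y_2=1$ otherwise.

**Theorem 4.** *Mechanism 2 is strategyproof.*

*Proof.* For fixed reports of $B$, the location $y_1$ is chosen by a quota vote between two points. The dividing point $\pm2u$ is their midpoint, so a truthful agent of $A$ votes for a point she weakly prefers. For fixed reports of $A$, the location $y_2\in\{-1,1\}$ is a nonincreasing function of $P_B$. The argument of Theorem 1 therefore applies to both groups. ∎

We record some formulas for the case $\mu\ge0$. Given $v$, let $\mu'$ be the average of $\min\{x_i,1-4v\}$ over $A$. Then
$$e(1)=\mu,\qquad e(-1)=-\tau\mu,\qquad e(-1+4u)\le-\tau\mu+2(1+\tau)u, \tag{4}$$
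$$e(1-4v)=-\tau\mu+(1+\tau)(\mu'+2v)\le\mu+2(1+\tau)v. \tag{5}$$
The inequality in (4) uses $|x-y|\ge x-y$. Formula (5) uses $|x-y|=x+y-2\min\{x,y\}$ and $\mu'\le\mu$.

**Lemma 3.** *For $u\in[0,1/6]$, both $e(R(u))$ and $e(\bar R(u))$ are at most $1/2+\tau u$.*

*Proof.* By reflection, it suffices to treat $R(u)$.

Case 1. $R(u)=1$. If $\mu<0$, then $e(1)=\tau\mu<0$. Otherwise,
$$e(1)=\mu\le q(u)+2u\,(1-q(u))=\tfrac12+\tau u .$$

Case 2. $R(u)=\alpha:=-1+4u$. If $\mu\ge0$, then (4) gives $e(\alpha)\le2(1+\tau)u\le1/2$. If $\mu<0$, then $e(\alpha)$ is the average over $A$ of
$$\psi(x_i)=-\frac{1-\tau}{2}x_i+\frac{1+\tau}{2}\big(1-|x_i-\alpha|\big).$$
The function $\psi$ has its maximum $1-2(1-\tau)u$ at $\alpha$, and has slope $-1$ to the right of $\alpha$. More than $q(u)a$ agents lie above $2u=\alpha+(1-2u)$. Hence
$$e(\alpha)\le1-2(1-\tau)u-q(u)(1-2u)=\tfrac12+\tau u. \qquad ∎$$

The next lemma is the hat-guessing step: the two rules cannot both have a large error.

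**Lemma 4.** *If $u,v\ge0$ and $u+v\le1/6$, then $e(R(u))+u\le1/2$ or $e(\bar R(v))+v\le1/2$.*

*Proof.* Reflection exchanges the two rules, so we may assume $\mu\ge0$. Write $e_1=e(R(u))$ and $e_2=e(\bar R(v))$. If $\bar R(v)=-1$, then $e_2\le0$ and we are done. So assume $\bar R(v)=1-4v$. It suffices to find a weighted average of $e_1+u$ and $e_2+v$ that is at most $1/2$.

Case 1. $R(u)=-1+4u$. By (4) and (5),
$$(e_1+u)+\tau(e_2+v)\le(3+2\tau)(u+\tau v)\le\frac{3+2\tau}{6}\le\frac{1+\tau}{2}.$$

Case 2. $R(u)=1$, so $e_1=\mu$. At most a fraction $q(u)$ of $A$ lies above $2u$, and more than a fraction $q(v)$ lies below $-2v$. The distribution of the locations in $A$ is therefore stochastically dominated by the one with mass $q(v)$ at $-2v$, mass $\delta(u)+\delta(v)$ at $2u$, and mass $q(u)$ at $1$.

Let $\bar\mu$ be the mean of this three-point distribution. Since $\delta(s)\le\frac32(1-\tau)s$ on $[0,1/6]$,
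$$\mu\le\bar\mu=\tfrac12-(1-\tau)u-v+2(u+v)\delta(v)\le\tfrac12-(1-\tau)u-v+\tfrac{1-\tau}{2}v. \tag{6}$$
If $u\le v$, then (6) gives $e_1+u\le\frac12-\frac{1-\tau}{2}v\le\frac12$.

Now let $u>v$. Since $1-4v\ge2u$, the same domination gives $\mu'\le\bar\mu-4v\,q(u)$. Also $6uv\le\frac32(u+v)^2\le\frac14(u+v)$. By (5),
$$\frac{\tau e_1+e_2}{1+\tau}=\mu'+2v\le\bar\mu+4v\,\delta(u)\le\bar\mu+\frac{1-\tau}{4}(u+v).$$
Combining this with (6), we obtain
$$\frac{\tau(e_1+u)+(e_2+v)}{1+\tau}\le\frac12-(u-v)\Big(\frac{3(1-\tau)}{4}-\frac{\tau}{1+\tau}\Big)\le\frac12 .$$
The last step holds because $\tau\le1/2$ makes the final factor at least $\frac38-\frac13>0$. ∎

**Theorem 5.** *For $d=0$ and $b\le a/6$, Mechanism 2 has approximation ratio at most $\frac{3a+2b}{a+2b}$.*

*Proof.* We have $OPT=n+|X|+|Y|$ and $SU=U_A(y_1)+b+s_2|Y|$. Using $\tau n/a=1/2$,
$$\frac{OPT-\rho\,SU}{(\rho+1)a}=e(y_1)-\frac12+\begin{cases}|Y|/a,&F_2\text{ is misplaced},\\ -\tau|Y|/a,&\text{otherwise}.\end{cases}$$
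We show that the right-hand side is at most 0.

Case 1. $F_2$ is not misplaced. Apply Lemma 3 with $u=|Y|/a$.

Case 2. $Y\ge0$ and $y_2=1$. Then $u=Y/a$ lies in $[0,P_B/a]$. By the definition of $y_2$, we have $e(y_1)+u\le1/2$.

Case 3. $Y<0$ and $y_2=-1$. Then $v=-Y/a\le(b-P_B)/a$, and some $u\in[0,P_B/a]$ has $e(R(u))+u>1/2$. Since $u+v\le b/a\le1/6$, Lemma 4 gives $e(y_1)+v\le1/2$. ∎

The matching lower bound holds for every $d$ and all $a\ge b$.

**Theorem 6.** *For every $d\in[0,1]$, every strategyproof mechanism has approximation ratio at least $\frac{3a+2b-1}{a+2b+1}$.*

## 4 General setting

We now show that the gain from linking the two votes survives a small minimum distance but not a large one.

### 4.1 Small distances

Let $d\le1/3$. We keep $F_2$ far enough from both endpoints that either location of $F_1$ is feasible.

**Mechanism 3.** Put $w=1-2d$, $b'=wb$ and $\rho=\frac{3(a+(1-d)b)}{a+2b'}$. Run Mechanism 1 with this $w$ and with $T=\frac a2+\frac{b'-db}{2(\rho+1)}$.

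The facilities are at distance at least $1-w=2d$. Also $\rho\ge1$, and $T\ge a/2$ because $b'-db=(1-3d)b\ge0$.

Let $Y$ be as in Section 3.1, and let $E=\sum_{i\in B}\max\{|x_i|-w,0\}$. Checking each agent separately gives
$$U_B(\mp w)=b'+E\pm Y,\qquad U_B(\mp1)\le b+E\pm Y. \tag{7}$$

**Lemma 5.** *Let $V=n+E+|X|+|Y|$. Then $OPT\le V$. If the signs of $X$ and $Y$ agree and $|X|\ge a/2$, then $OPT\le V-\min\{2|Y|,db\}$.*

*Proof.* The social utility is convex, and the feasible outcomes form two triangles. So the optimum is attained at one of the vertices $\pm(-1,1)$, $\pm(1,w)$, $\pm(w,1)$. The first claim follows from (7) and $U_A(y)\le a-yX$.

For the second claim, reflect so that $X\ge a/2$ and $Y\ge0$. At the three vertices with $y_2>0$, we have $SU\le V-2Y$. At $(-1,-w)$, we have $SU=V-2db$. At $(-w,-1)$ and $(1,-1)$, we have $U_A(y_1)\le a+wX$, so $SU\le V-2dX\le V-db$. ∎

**Theorem 7.** *For $d\le1/3$, Mechanism 3 is strategyproof and has approximation ratio at most $\frac{3(a+(1-d)b)}{a+2(1-2d)b}$. This is less than 3 if $d<1/3$ and $b>0$.*

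*Proof.* Strategyproofness is Theorem 1. The choice of $\rho$ gives $\rho(a+b')-n=(\rho+1)T$. By (7), $SU=a+b'+E+s_1|X|+s_2|Y|$. Hence
$$\rho\,SU-OPT\ge\Delta+(V-OPT),$$
with $\Delta$ as in (1). The proof of Theorem 2 shows that $\Delta\ge0$ except in the following two cases. Its inequalities (2) and (3) use only Lemma 2, so they remain valid.

Case 1. Only $F_1$ is misplaced, and $|X|>a/2$. The signs agree by Lemma 2. By (2) and Lemma 5,
$$\rho\,SU-OPT\ge b'-db-2\eta+\min\{2\eta,db\}=b'-\max\{2\eta,db\}\ge0 .$$

Case 2. Only $F_2$ is misplaced, and $|Y|>b'/2$. By (3) and $a-b'\ge b-b'=2db$,
$$\Delta\ge(\rho+1)(a-b')+b'-db-a=\rho(a-b')-db\ge0 .$$

Finally, $1-d<2(1-2d)$ exactly when $d<1/3$. ∎

### 4.2 Large distances

We first record an upper bound that holds for every $d$ and also allows $c>0$. The mechanism is a variant of the opposite-endpoints mechanism of [7].

**Mechanism 4.** Each agent of $A\cup B$ votes for whichever of $(-1,1)$ and $(1,-1)$ is better at her reported location. Output the outcome with more votes. Break all ties in favour of $(-1,1)$.

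**Theorem 8.** *For all $a,b,c$ and $d$, Mechanism 4 is group strategyproof and has approximation ratio at most $3-\frac{4(1+d)c}{a+b+4c}$.*

*Proof.* Agents of $C$ get utility 2 at both outcomes. So anyone who strictly prefers the losing outcome belongs to $A\cup B$ and already votes for it. A coalition of such agents cannot make it win.

At least $(a+b)/2$ agents vote for the winner. Each of them gets $1+|x_i|\ge1$, her largest possible utility. Every other voter is at most 2 short of her largest possible utility. At any feasible outcome, an agent of $C$ gets
$$\max\{|y_1-y_2|,\ |2x_i-y_1-y_2|\}\le4-2d .$$
Thus $SU\ge(a+b)/2+2c$ and $OPT-SU\le a+b+2(1-d)c$. Dividing gives the bound. ∎

For $d>1/2$, the facilities must lie on opposite sides of the centre. A mechanism may still use interior points, and each group may still influence the midpoint and quota of the other. At a disjoint profile, none of this helps asymptotically.

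**Theorem 9.** *Let $d>1/2$. At every disjoint profile, every strategyproof mechanism has approximation ratio at least $\frac{3n}{n+4}$.*

**Corollary 1.** *Fix $d$ and the proportions $a:b:c$, with $a\ge b$, and let $n\to\infty$. If $d<1/3$, the best strategyproof ratio tends to 3 if and only if $b=c=0$. If $d>1/2$, it tends to 3 if and only if $c=0$.*

*Proof.* By Theorem 8, the ratio is always at most 3, and it is bounded away from 3 if $c>0$. For $c=0$, apply Theorems 6 and 7 when $d<1/3$, and Theorem 9 when $d>1/2$. ∎

## 5 Conclusions and Future Work

Agents who are indifferent to a facility can help to locate it, because their reports can be used to keep the errors of two votes from both being large. For disjoint profiles and $d=0$, we determined this gain asymptotically for endpoint mechanisms, and for all mechanisms when $b\le a/6$. The gain persists for $d<1/3$ and vanishes asymptotically for $d>1/2$.

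Two gaps remain for disjoint profiles. For $d=0$ and $b>a/6$, we do not know the best unrestricted ratio; for equal groups it lies asymptotically between $5/3$ and $2$. For $0<d\le1/2$ and $b>0$, our bounds do not match, and we do not know whether 3 can be beaten when $1/3\le d\le1/2$. Exact ratios for profiles with $c>0$, and the extension to more than two facilities, are further natural questions.

## A Appendix

In the proofs of Theorems 3 and 6, $\varepsilon>0$ is small and utilities are stated up to $O(\varepsilon n)$. The bounds follow by letting $\varepsilon\to0$. We also use that, for any two instances, the approximation ratio is at least the sum of their optima divided by the sum of their social utilities.

**Proof of Theorem 3.** Fix a set $B_0$ of $\lfloor b/2\rfloor$ agents of $B$, and define two profiles of $B$:

- in $\mathbf z^+$, the agents of $B_0$ are at $1$ and the others are at $-\varepsilon$;
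- in $\mathbf z^-$, the agents of $B_0$ are at $\varepsilon$ and the others are at $-1$.

In each profile, the optimal utility of $B$ lies in $[\frac{3b-1}2,\frac{3b+1}2]$. Every nonconstant rule of an endpoint mechanism has midpoint 0. So, for any reports of $A$, Lemma 1 shows that $y_2$ is the same at $\mathbf z^+$ and $\mathbf z^-$. At one of these two profiles, $U_B(y_2)\le\frac{b+1}2$.

Suppose first that the rule of $A$ is constant at $\mathbf z^+$ or at $\mathbf z^-$. Placing all of $A$ at its output gives ratio at least $1+\frac{4a}{3b+1}$. Since $a\ge b$, this exceeds the claimed bound $1+\frac{2a+b-4}{a+2b+2}$.

Otherwise, order the agents of $A$. Let *pattern $j$* mean that the first $j$ agents are positive and the rest are negative. Let $r$ be the least $j$ for which pattern $j$ gives $y_1=-1$ at both $\mathbf z^+$ and $\mathbf z^-$. Then $1\le r\le a$. Consider two instances.

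- Put the first $r-1$ agents at $1$ and the rest at $-\varepsilon$. Choose $\mathbf z^\pm$ so that $y_1=1$. Then $SU\le a-r+1+\frac{3b+1}2$ and $OPT\ge a+r-1+\frac{3b-1}2$.
- Put the first $r$ agents at $\varepsilon$ and the rest at $-1$. Choose $\mathbf z^\pm$ so that $U_B(y_2)\le\frac{b+1}2$. Since $y_1=-1$, we get $SU\le r+\frac{b+1}2$ and $OPT\ge2a-r+\frac{3b-1}2$.

The optima sum to at least $3(a+b)-2$, and the social utilities sum to at most $a+2b+2$. This proves the first claim.

Now let the mechanism be group strategyproof. Fix a set $A_0$ of $\lfloor a/2\rfloor$ agents of $A$. Consider only profiles in which the agents of $A_0\cup B_0$ are positive and all others are negative. Write $\mathbf x$ and $\mathbf z$ for the reports of $A$ and $B$. By Lemma 1, on these profiles $y_1=g_1(\mathbf z)$ and $y_2=g_2(\mathbf x)$ for some functions $g_1,g_2$.

Suppose that neither function is constant. Then there are $\mathbf x,\mathbf x'$ that differ in one agent $i$ and have $g_2(\mathbf x)\ne g_2(\mathbf x')$. There are also $\mathbf z,\mathbf z'$ that differ in one agent $j$ and have $g_1(\mathbf z)\ne g_1(\mathbf z')$. Each of $i$ and $j$ strictly prefers the same endpoint at both of her locations. Name the profiles so that $i$ prefers $g_1(\mathbf z')$ and $j$ prefers $g_2(\mathbf x')$. Then both gain by moving from $(\mathbf x,\mathbf z)$ to $(\mathbf x',\mathbf z')$, a contradiction.

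So one of the functions is constant, say $g_1$; the rest of the argument does not use $a\ge b$. If $g_1\equiv1$, put $A_0$ at $1$ and the rest of $A$ at $-\varepsilon$. Otherwise, put $A_0$ at $\varepsilon$ and the rest at $-1$. In both cases $U_A(y_1)\le\frac{a+1}2$. Choose $\mathbf z^\pm$ with $U_B(y_2)\le\frac{b+1}2$. Then $SU\le\frac{n+2}2$, while the opposite endpoints give $2n-SU\ge\frac{3n-2}2$. ∎

**Proof of Theorem 6.** Put all of $B$ at 0. Then $U_B(y_2)\le b$, with equality at the feasible outcomes $(-1,1)$ and $(1,-1)$.

If the rule of $A$ is constant, put all of $A$ at its output. Then $SU\le b$ and $OPT\ge a+b$, which gives a ratio of at least $\frac{3a+2b}{a+2b}$.

Otherwise, let the range be $\{t-h,t+h\}$ with $0<h\le1$, and order the agents of $A$. Let $r$ be least such that the output is $t-h$ when the first $r$ agents are above $t$ and the rest are below. Then $1\le r\le a$. Consider two instances.

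- Put the first $r$ agents at $t+\varepsilon$ and the rest at $t-h$. Then $U_A(y_1)=rh$ and $U_A(1)=a(1-t)+(a-r)h$.
- Put the first $r-1$ agents at $t+h$ and the rest at $t-\varepsilon$. Then $U_A(y_1)=(a-r+1)h$ and $U_A(-1)=a(1+t)+(r-1)h$.

The approximation ratio is therefore at least
$$\frac{2a+2b+(a-1)h}{2b+(a+1)h}.$$
This expression decreases in $h$, and at $h=1$ it equals the claimed bound. ∎

**Proof of Theorem 9.** Since $|y_1-y_2|>1$, the two facility locations are nonzero and have opposite signs. Replace the locations of $F_2$ and of all agents of $B$ by their negatives. This preserves all utilities. The facilities now always have the same sign, and both $(1,1)$ and $(-1,-1)$ are feasible.

Write $\mathbf x$ and $\mathbf z$ for the reports of $A$ and $B$. Call $(\mathbf x,\mathbf z)$ *left* if both facilities are placed below 0, and *right* otherwise. Lemma 1 gives two facts, which also hold with the groups exchanged.

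(F1) Increasing reports of $A$ keeps a left profile left.

(F2) If the side at $\mathbf z$ depends on $\mathbf x$, then the rule of $A$ at $\mathbf z$ has range $\alpha<0<\beta$ and midpoint $t_A(\mathbf z)\in(-\frac12,\frac12)$. The side then depends only on the signs of the numbers $x_i-t_A(\mathbf z)$, and it is right if they are all negative.

*Step 1: a minimal left profile.* Put $\lfloor a/2\rfloor$ agents of $A$ and $\lfloor b/2\rfloor$ agents of $B$ at $1$, and all others at $-1$. Reflecting the mechanism and this profile if necessary, we obtain a left profile with $k_A\in\{\lfloor a/2\rfloor,\lceil a/2\rceil\}$ agents of $A$ and $k_B\in\{\lfloor b/2\rfloor,\lceil b/2\rceil\}$ agents of $B$ at $1$.

Fix a uniform grid on $[-1,1]$ that contains the endpoints and has step $\varepsilon<1/2$. Among the left grid profiles that are coordinatewise at most this profile, choose a minimal one, $(\mathbf x,\mathbf z)$. Call an agent *active* if she is not at $-1$ in it.

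Define $\mathbf x'$ as follows.

- If $A$ has no active agent, put all of $A$ at $-1/2$.
- Otherwise, by minimality the side at $\mathbf z$ depends on the reports of $A$. Let $t=t_A(\mathbf z)$. Every active agent of $A$ lies in $[t,t+\varepsilon]$, since any other active agent could be lowered by one grid step without changing the side. There are at most $k_A$ of them, and we leave them in place. Move inactive agents to $t-\varepsilon$ until $k_A$ agents lie within $\varepsilon$ of $t$. Move the remaining agents to $L=\max\{-1,2t-1\}<t$.

Define $\mathbf z'$ in the same way, using $t_B(\mathbf x)$ and $k_B$. By (F1), both $(\mathbf x,\mathbf z')$ and $(\mathbf x',\mathbf z')$ are left. The next two steps show that moving $B$ to $\mathbf z'$ shifts the midpoint $t$ by at most $\varepsilon$.

*Step 2: if $\mathbf x^\circ\le\mathbf x$ and $(\mathbf x^\circ,\mathbf z)$ is right, then $(\mathbf x^\circ,\mathbf z')$ is right.* This is clear if the side at $\mathbf x^\circ$ does not depend on the reports of $B$. Otherwise, let $t^\circ=t_B(\mathbf x^\circ)>-1/2$.

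Case 1. $B$ has no active agent, or $t^\circ\ge t_B(\mathbf x)$. Every agent who moves between $\mathbf z$ and $\mathbf z'$ stays strictly below $t^\circ$. The claim follows from (F2).

Case 2. $B$ has an active agent and $t^\circ<t_B(\mathbf x)$. Obtain $\mathbf z''$ from $\mathbf z'$ by lowering the active agents to a point strictly between $t^\circ$ and $t_B(\mathbf x)$. All of $\mathbf z''$ lies below $t_B(\mathbf x)$, so $(\mathbf x,\mathbf z'')$ is right. By (F1), $(\mathbf x^\circ,\mathbf z'')$ is right. The profiles $\mathbf z'$ and $\mathbf z''$ have the same signs relative to $t^\circ$, so $(\mathbf x^\circ,\mathbf z')$ is right.

*Step 3: the utilities at $(\mathbf x',\mathbf z')$.* We claim that at this profile
$$3U_A(y_1)\le U_A(1)+2+O(\varepsilon a). \tag{8}$$
If $A$ has no active agent, then $y_1\in[-1,0)$ gives $U_A(y_1)\le a/2$, while $U_A(1)=3a/2$.

Otherwise, obtain $\mathbf x^\circ$ from $\mathbf x$ by lowering the active agents to $t-\varepsilon$. By (F2), $(\mathbf x^\circ,\mathbf z)$ is right. By Step 2, $(\mathbf x^\circ,\mathbf z')$ is right, whereas $(\mathbf x,\mathbf z')$ is left. The profiles $\mathbf x$ and $\mathbf x^\circ$ differ only by moves inside $[t-\varepsilon,t+\varepsilon]$, so $t_A(\mathbf z')$ lies in this interval.

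At $(\mathbf x',\mathbf z')$, the location $y_1$ is the lower point of a range in $[-1,1]$ with midpoint $t_A(\mathbf z')$. Hence $L-2\varepsilon\le y_1\le t+\varepsilon$. Put $h=t-L=1-|t|\le1$, so that $1-t\ge h$ and $1-L\ge2h$. Then
$$U_A(y_1)\le\max\{k_A,a-k_A\}\,h+O(\varepsilon a)\le\tfrac{a+1}{2}h+O(\varepsilon a),$$
$$U_A(1)\ge k_Ah+2(a-k_A)h-\varepsilon a\ge\tfrac{3a-1}{2}h-\varepsilon a .$$
These two bounds prove (8).

The construction is symmetric in the groups, so the analogue of (8) holds for $B$. Adding the two inequalities gives
$$3\,SU\le OPT+4+O(\varepsilon n).$$
The social utilities of $(1,1)$ and $(-1,-1)$ sum to $2n$, so $OPT\ge n$. Therefore $SU/OPT\le\frac{n+4}{3n}+O(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
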